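\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Worst-Case Test Error of Gradient Descent\\ On Separable Data Is Linear in the Step Size}
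\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Large step sizes are known to speed up gradient descent for logistic regression on separable data. Their statistical price is much less understood: The available generalization bounds grow quadratically with the step size $\eta$, and say nothing once $\eta$ exceeds the square root of the sample size. We determine this price up to logarithmic factors. Given $m$ examples from a distribution with margin $\gamma$, and any $\eta$ above a universal constant, the worst-case test error of the best among the first $T$ iterates is $\tilde{\Theta}(\min\{1,\,1/\gamma^2T+\eta/\gamma^2m\})$. For the last iterate of a long run, it is $\tilde{\Theta}(\min\{1,\,(1+\eta/\log(\gamma^2T))/\gamma^2m\})$, where the hidden factors depend on neither $\eta$ nor $T$. The upper bounds follow from a margin bound which is linear, rather than quadratic, in the $\ell_1$ norm of the predictor's coefficients on the training examples. The lower bound holds for all iterates simultaneously, so no stopping rule avoids it.
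\end{abstract}

\section{Introduction}

In practice, gradient descent is often run with steps so large that the training loss does not decrease monotonically. The simplest model in which this provably pays off is logistic regression on linearly separable data. There, the training loss converges to zero for every constant step size $\eta$ \citep{wu2023implicit,wu2024large}, and taking $\eta$ proportional to the number of iterations $T$ improves the rate from $\tilde{\Ocal}(1/T)$ to $\tilde{\Ocal}(1/T^2)$ \citep{wu2024large}. These optimization guarantees have since been refined in several directions \citep{crawshaw2026tight,gong2026improved,wen2026tight}.

Our subject is the test error of the resulting predictors. Suppose that we train on $m$ examples, drawn from a distribution on the unit ball which is separable with margin $\gamma$. For small steps the answer is known: The test error after $T$ iterations is $\tilde{\Ocal}(1/\gamma^2T+1/\gamma^2m)$, as can be shown using either margins \citep{shamir2021gradient} or stability \citep{schliserman2022stability}, and the corresponding risk bounds are essentially tight \citep{schliserman2023tight}.

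For large steps, however, the gradient update can be expansive, and the stability argument breaks down. What remains is uniform convergence over a Euclidean ball. \citet{wu2024large} showed that the iterates have norm $\tilde{\Ocal}(\eta/\gamma)$. Plugging this into the bounds of \citet{mcallester2003simplified} or \citet{srebro2010smoothness} leads to an estimation error of
\begin{equation}\label{eq:known}
\tilde{\Ocal}\left(\frac{\eta^2}{\gamma^2m}\right)~.
\end{equation}
This route is discussed by \citet[Section 3]{wu2025large}, who study whether large steps help under statistical uncertainty. They prove that large steps do help when combined with explicit regularization. Without it, the best guarantee they list for a constant step size uses $\eta=\Theta(1)$ and $\Ocal(m)$ iterations. Note that \eqref{eq:known} is vacuous for $\eta\geq\gamma\sqrt{m}$. How much of this degradation is real, and how much comes from the analysis?

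We answer this question up to logarithmic factors, in all four parameters. For any $\eta$ above a universal constant, the worst-case test error of gradient descent, stopped at the best moment within its first $T$ iterations, is
\begin{equation}\label{eq:main}
\tilde{\Theta}\left(\min\left\{1~,~\frac{1}{\gamma^2T}+\frac{\eta}{\gamma^2m}\right\}\right)~.
\end{equation}
Thus, gradient descent learns for step sizes almost up to $\gamma^2m$, the square of what \eqref{eq:known} allows. On the other hand, the optimal error $\tilde{\Ocal}(1/\gamma^2m)$ is guaranteed only when $\eta=\tilde{\Ocal}(1)$. Moreover, no large constant step size reaches a worst-case test error of $\epsilon$ in fewer than $\Omega(1/\gamma^2\epsilon)$ iterations. We also determine how quickly the effect of the step size wears off: In a long run, the factor $\eta$ in \eqref{eq:main} becomes $1+\eta/\log(\gamma^2T)$. Hence recovery can take a time exponential in $\eta$, long after the training error has vanished.

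The upper bounds are based on a generalization bound which applies to any algorithm. If a predictor is a linear combination of the training examples, whose coefficients have $\ell_1$ norm $A$, then its estimation error at margin $\rho$ is $\tilde{\Ocal}((A/\rho)/m)$. The usual norm-based bounds have $(A/\rho)^2$ in place of $A/\rho$. For the lower bound, we construct a distribution on which the oscillation of the iterates forces gradient descent to memorize $\tilde{\Omega}(\eta/\gamma^2)$ examples, while the signal which these examples share is canceled.

Several ingredients of the upper bounds are known. The overall plan is that of \citet{shamir2021gradient}, building on \citet{ji2018risk}: bound the norm by comparing to a scaled separator, count margin violations by Markov's inequality, and apply a margin bound. The form of the comparator which handles large steps, and the argument that the loss is eventually monotone, are due to \citet{wu2024large}. Our covering estimate composes Maurey's sampling argument \citep{pisier1981remarques} with the Perceptron-based cover of \citet{zhang2002covering}. It is an instance of the multiplicativity of entropy numbers, a standard tool in operator theory (see \citealp{carl1985inequalities,williamson2000entropy}). What we add is its use for the sample-dependent class in which gradient methods operate, and the matching lower bound.

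As to other related work, leave-one-out estimates for support vector machines are also linear in the sum of the coefficients \citep{joachims2000estimating}, but they rely on the optimality conditions of that particular predictor. \citet{herbrich2002algorithmic} bound the error of the max-margin predictor using the $\ell_1$ norm of its coefficients. They approximate it in Euclidean norm alone, which costs the square of that $\ell_1$ norm for general samples. \citet{amir2021sgd} show that gradient descent can overfit in stochastic convex optimization, using nonsmooth losses which are not based on linear predictors. Finally, our construction contains a stable periodic orbit. Such orbits were exhibited for non-separable logistic regression by \citet{meng2024gradient}.

After fixing notation in \secref{sec:preliminaries}, we prove the general margin bound in \secref{sec:margin}, apply it to gradient descent in \secref{sec:gd}, and present the lower bound in \secref{sec:tightness}. Appendix \ref{app:logistic} extends the results from the classification error to the logistic risk, and Appendix \ref{app:proofs} contains the proofs of two lemmas.

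\section{Preliminaries}\label{sec:preliminaries}

Vectors are written in boldface, $\be_1,\be_2,\ldots$ is the standard basis, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural. The notation $\Ocal,\Omega,\Theta$ hides universal constants. A tilde also hides polylogarithmic factors, which we specify in each theorem.

As usual, we multiply each input by its binary label, so that an example is a single vector $\bx$. We call $\bx^\top\bw$ the margin of the predictor $\bw$ on $\bx$. The sample $S=(\bx_1,\ldots,\bx_m)$, where $m\geq2$, is drawn i.i.d.\ from a distribution $\Dcal$ on $\reals^d$, and the test error is
\[
\err(\bw):=\Pr_{\bx\sim\Dcal}(\bx^\top\bw\leq0)~.
\]
We write $\Pr_i$ for the probability over a uniformly random index $i\in\{1,\ldots,m\}$. The dimension $d$ is arbitrary.

\begin{assumption}\label{assump:separable}
There are $\gamma\in(0,1]$ and a unit vector $\bw^*$ such that $\norm{\bx}\leq1$ and $\bx^\top\bw^*\geq\gamma$ almost surely under $\Dcal$.
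\end{assumption}

Let $\ell(z)=\log(1+e^{-z})$ be the logistic loss, let $\phi(z):=-\ell'(z)=1/(1+e^z)$, and define
\[
\hat{L}(\bw):=\frac1m\sum_{i=1}^m\ell(\bx_i^\top\bw)~,\qquad \hat{G}(\bw):=\frac1m\sum_{i=1}^m\phi(\bx_i^\top\bw)~.
\]
Gradient descent with step size $\eta$ starts at $\bw_0=\mathbf{0}$, and performs the updates
\begin{equation}\label{eq:gd}
\bw_{t+1}~=~\bw_t-\eta\nabla\hat{L}(\bw_t)~=~\bw_t+\frac{\eta}{m}\sum_{i=1}^m\phi(\bx_i^\top\bw_t)\,\bx_i~.
\end{equation}
Given a number of iterations $T\geq1$, we use the shorthand
\[
\theta:=\log(e+\gamma^2\eta T)~\geq~1~.
\]

We will need a few elementary properties of the loss. For all $z$ and $h$, it holds that $0\leq\ell''(z)\leq\phi(z)\leq\ell(z)\leq e^{-z}$ and $\phi(z+h)\leq e^{|h|}\phi(z)$. For $z\geq0$, we also have $e^{-z}\leq2\phi(z)$.

\section{A Margin Bound for Combinations of Training Examples}\label{sec:margin}

For a vector $\bw$ in the span of the sample, define
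\[
\norm{\bw}_S:=\min\left\{\sum_{i=1}^m|c_i|~:~\bw=\sum_{i=1}^mc_i\bx_i\right\}~.
\]
The following theorem shows that this quantity controls generalization through its first power. It does not require separability.

\begin{theorem}\label{thm:margin}
Let $\Dcal$ be any distribution on the unit ball, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, it holds simultaneously for all $\bw$ in the span of $S$, all $b\in\reals$ and all $\rho>0$ that
\[
\Pr_{\bx\sim\Dcal}(\bx^\top\bw\leq b)~\leq~8\Pr_i(\bx_i^\top\bw\leq b+\rho)+\Ocal\left(\frac{(1+\norm{\bw}_S/\rho)\log(m)+\log(1/\delta)}{m}\right)~.
\]
\end{theorem}

To compare this with standard margin bounds, suppose that assumption \ref{assump:separable} holds, and that $\bw=\sum_ic_i\bx_i$ with all $c_i\geq0$. Taking the inner product with $\bw^*$ gives
\begin{equation}\label{eq:cone}
\norm{\bw}_S~\leq~\sum_{i=1}^mc_i~\leq~\frac{\bw^\top\bw^*}{\gamma}~\leq~\frac{\norm{\bw}}{\gamma}~.
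\end{equation}
Thus, if $\bw/\norm{\bw}$ separates the sample with some margin $\hat{\gamma}$, possibly far below $\gamma$, then its test error is $\tilde{\Ocal}(1/\gamma\hat{\gamma}m)$. The standard bound is $\tilde{\Ocal}(1/\hat{\gamma}^2m)$.

The theorem rests on the next lemma. Intuitively, to approximate $\bw$ we first sample terms from its expansion, and then fix the remaining errors with Perceptron updates \citep{novikoff1962convergence}. Either stage on its own would require order of $k^2$ terms, but each can do half of the work with order of $k$ terms.

\begin{lemma}\label{lem:sparse}
Let $\bx_1,\ldots,\bx_n$ lie in the unit ball, and let $\bw=\sum_ic_i\bx_i$ with $\sum_i|c_i|\leq k\rho$, where $k$ is a positive integer. Then there is a sum $\bu$ of $6k$ elements of $\{\mathbf{0},\pm\bx_1,\ldots,\pm\bx_n\}$, possibly with repetitions, such that
\[
\max_i\left|\bx_i^\top\left(\bw-\frac{\rho}{3}\bu\right)\right|~\leq~\frac{\rho}{3}~.
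\]
\end{lemma}
\begin{proof}
By scaling $\bw$, we may assume that $\rho=3$. Then $\bw/3k$ is the mean of some distribution on $\{\mathbf{0},\pm\bx_1,\ldots,\pm\bx_n\}$. The sum $\bu$ of $3k$ independent draws from it satisfies $\E\norm{\bw-\bu}^2\leq3k$, so we can fix such a sum with $\norm{\bw-\bu}^2\leq3k$.

Now, as long as some $\bx\in\{\pm\bx_1,\ldots,\pm\bx_n\}$ satisfies $\bx^\top(\bw-\bu)>1$, add $\bx$ to $\bu$. This decreases $\norm{\bw-\bu}^2$ by $2\bx^\top(\bw-\bu)-\norm{\bx}^2>1$, so the process stops after at most $3k$ additions. Padding the sum with zero vectors gives the result.
\end{proof}

\begin{proof}[Proof of \thmref{thm:margin}]
Fix an integer $k\geq1$, and set $\Delta_k:=6\left(7k\log(4m+1)+\log(2^{k+1}/\delta)\right)$. Let $E_k$ be the event that there exist $\bw,b,\rho$ with $\norm{\bw}_S\leq k\rho$ and
\[
m\Pr_{\bx\sim\Dcal}(\bx^\top\bw\leq b)~>~8\left|\{i\leq m:\bx_i^\top\bw\leq b+\rho\}\right|+2\Delta_k~.
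\]
It suffices to show that $\Pr(E_k)\leq2^{-k}\delta$. The theorem then follows by a union bound over $k$, taking $k=1+\lfloor\norm{\bw}_S/\rho\rfloor$.

Draw an independent sample $\bx_{m+1},\ldots,\bx_{2m}$. Condition on a sample $S$ for which $E_k$ occurs, and fix the corresponding $\bw,b,\rho$. The number of new points with $\bx^\top\bw\leq b$ is binomial, with mean larger than $8$. By Chebyshev's inequality, with probability at least $1/2$ it is at least half of its mean, in which case
\begin{equation}\label{eq:ghost}
\left|\{i>m:\bx_i^\top\bw\leq b\}\right|~\geq~4\left|\{i\leq m:\bx_i^\top\bw\leq b+\rho\}\right|+\Delta_k~.
\end{equation}
Apply \lemref{lem:sparse} to all $2m$ points, and let $I:=\{i\leq2m:\frac{\rho}{3}\bx_i^\top\bu\leq b+\frac{\rho}{3}\}$. This set contains every $i$ with $\bx_i^\top\bw\leq b$, and each of its members satisfies $\bx_i^\top\bw\leq b+\rho$. Let $n_1$ and $n_2$ be the number of its members in the first and second sample. By \eqref{eq:ghost}, $n_2\geq4n_1+\Delta_k$, and therefore
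\begin{equation}\label{eq:imbalance}
|I|\geq\Delta_k\qquad\text{and}\qquad n_2-n_1\geq\tfrac35|I|~.
\end{equation}

Thus, with probability at least $\Pr(E_k)/2$, \eqref{eq:imbalance} holds for some set obtained by thresholding $\bx_i^\top\bu$, where $\bu$ is a sum of $6k$ elements of $\{\mathbf{0},\pm\bx_1,\ldots,\pm\bx_{2m}\}$. There are at most $(4m+1)^{6k}(2m+1)\leq(4m+1)^{7k}$ such sets, and this family does not depend on how the $2m$ points are split between the two samples. Condition on the pairs $\{\bx_i,\bx_{m+i}\}$, and assign the two members of each pair to the two samples at random. For a fixed set $I$, the difference $n_2-n_1$ is then a sum of at most $|I|$ independent random signs. By Hoeffding's inequality, \eqref{eq:imbalance} has probability at most $\exp(-9\Delta_k/50)\leq\exp(-\Delta_k/6)$. Overall,
\[
\Pr(E_k)~\leq~2(4m+1)^{7k}\exp(-\Delta_k/6)~=~2^{-k}\delta~.\qedhere
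\]
\end{proof}

\section{Gradient Descent}\label{sec:gd}

We now apply \thmref{thm:margin} to the iterates of gradient descent. The first result holds for any number of iterations, including those in which the loss still oscillates.

\begin{theorem}\label{thm:average}
Under assumption \ref{assump:separable}, with probability at least $1-\delta$ over the sample, it holds for all $\eta\geq1$ and $T\geq1$ that
\[
\frac1T\sum_{t=0}^{T-1}\err(\bw_t)~\leq~\Ocal\left(\frac{1+\theta/\eta}{\gamma^2T}+\frac{(\eta+\theta)\log(m)}{\gamma^2m}+\frac{\log(1/\delta)}{m}\right)~.
\]
The same bound holds for the test error of the iterate among $\bw_0,\ldots,\bw_{T-1}$ which minimizes $\hat{G}$.
\end{theorem}

This is the upper bound in \eqref{eq:main}. To prove it, we need to control $\norm{\bw_t}_S$. We deduce this from the norm bound of \citet{wu2024large}, whose short proof is included.

\begin{lemma}\label{lem:norm}
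Under assumption \ref{assump:separable}, for any $\eta>0$ and any $t\leq T$,
\[
\norm{\bw_t}_S~\leq~\eta\sum_{s=0}^{t-1}\hat{G}(\bw_s)~\leq~\frac{\eta+4\theta}{\gamma^2}~.
\]
\end{lemma}
\begin{proof}
Let $\bu:=\bu_1+\bu_2$, where $\bu_1:=\frac{\theta}{\gamma}\bw^*$ and $\bu_2:=\frac{\eta}{2\gamma}\bw^*$. By \eqref{eq:gd},
\[
\norm{\bw_{s+1}-\bu}^2-\norm{\bw_s-\bu}^2~=~2\eta\nabla\hat{L}(\bw_s)^\top(\bu_1-\bw_s)+2\eta\nabla\hat{L}(\bw_s)^\top\bu_2+\eta^2\norm{\nabla\hat{L}(\bw_s)}^2~.
\]
By convexity, the first term on the right is at most $2\eta\hat{L}(\bu_1)\leq2\eta e^{-\theta}\leq2/\gamma^2T$. The second term is at most $-\eta^2\hat{G}(\bw_s)$, and the third is at most $\eta^2\hat{G}(\bw_s)^2\leq\eta^2\hat{G}(\bw_s)$. Summing over $s<t$ gives $\norm{\bw_t-\bu}^2\leq\norm{\bu}^2+2/\gamma^2$, and hence
\[
\norm{\bw_t}~\leq~2\norm{\bu}+\frac{\sqrt2}{\gamma}~\leq~\frac{\eta+4\theta}{\gamma}~.
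\]
By \eqref{eq:gd}, $\bw_t$ is a combination of the examples with nonnegative coefficients, whose sum is $\eta\sum_{s<t}\hat{G}(\bw_s)$. The lemma now follows from \eqref{eq:cone}.
\end{proof}

\begin{proof}[Proof of \thmref{thm:average}]
For any $\rho\geq0$, Markov's inequality gives $\Pr_i(\bx_i^\top\bw\leq\rho)\leq\hat{G}(\bw)/\phi(\rho)\leq2e^{\rho}\hat{G}(\bw)$. We combine this with \lemref{lem:norm} and with \thmref{thm:margin} for $b=0$. With probability at least $1-\delta$, for all $\eta$, all $t\leq T$ and all $\rho\in(0,\theta]$,
\begin{equation}\label{eq:master}
\err(\bw_t)~\leq~16e^{\rho}\,\hat{G}(\bw_t)+\Ocal\left(\frac{(\eta+\theta)\log(m)}{\rho\gamma^2m}+\frac{\log(1/\delta)}{m}\right)~.
\end{equation}
By \lemref{lem:norm}, we also have
\begin{equation}\label{eq:avgG}
\frac1T\sum_{t=0}^{T-1}\hat{G}(\bw_t)~\leq~\epsilon_T~:=~\frac{\eta+4\theta}{\gamma^2\eta T}~.
\end{equation}
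Both claims follow by taking $\rho=1$.
\end{proof}

Once the oscillations have ended, there is no need to select an iterate. In addition, the training margins then grow logarithmically with $T$, which slowly offsets the step size:

\begin{theorem}\label{thm:last}
There is a universal constant $C$ for which the following holds. Under assumption \ref{assump:separable}, with probability at least $1-\delta$ over the sample, for all $\eta\geq1$ and all $T\geq C\max\{\eta,m\log(m)\}/\gamma^2$, the iterate $\bw_T$ classifies the entire sample correctly, and satisfies $\hat{L}(\bw_T)\leq1/2m$ and
\[
\err(\bw_T)~\leq~\Ocal\left(\left(1+\frac{\eta}{\theta}\right)\frac{\log^2(m)}{\gamma^2m}+\frac{\log(1/\delta)}{m}\right)~.
\]
In this range, $\theta=\Theta(\log(\gamma^2T))$.
\end{theorem}
\begin{proof}
Let $\tau:=\gamma^2T$. Since $1\leq\eta\leq\tau$, we have $\log(\tau)\leq\theta\leq\log(e+\tau^2)$, which gives the last claim. For $C$ large enough, it also gives $\epsilon_T\leq1/(4\max\{m,\eta\})$. By \eqref{eq:avgG}, some $s<T$ satisfies $\hat{G}(\bw_s)\leq\epsilon_T$. Then $\phi(\bx_i^\top\bw_s)\leq1/4$ for all $i$, so all the margins are positive, and $\hat{L}(\bw_s)\leq2\hat{G}(\bw_s)\leq2\epsilon_T\leq1/2\eta$.

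We claim that a step from any $\bw$ with $\hat{L}(\bw)\leq1/2\eta$ does not increase $\hat{L}$. Indeed, its length is at most $\eta\hat{G}(\bw)\leq1$. Along the step, the Hessian of $\hat{L}$ therefore has norm at most $e\hat{G}(\bw)\leq2/\eta$, and the claim follows by Taylor's theorem. By induction, $\hat{G}(\bw_T)\leq\hat{L}(\bw_T)\leq2\epsilon_T\leq1/2m$. Since $\ell(0)>1/2$, all the examples are classified correctly.

It remains to apply \eqref{eq:master}. If $\tau\leq m^2$, take $\rho=1$. In this case $\theta=\Ocal(\log(m))$, so $\eta+\theta=\Ocal((1+\eta/\theta)\log(m))$. If $\tau>m^2$, take $\rho=\frac14\log(\tau)=\Theta(\theta)$, and note that $e^{\rho}\hat{G}(\bw_T)=\Ocal(\tau^{-3/4}\log(\tau))=\Ocal(1/m)$.
\end{proof}

We remark that \eqref{eq:master} is not specific to full batches or constant steps. The comparator in \lemref{lem:norm} has a small loss on every example. Thus, the same proof bounds $\norm{\bw_t}_S$ for any step sizes $\eta_t\in[0,\eta]$ and any sequence of mini-batches, even if both are chosen based on the data.

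\section{Tightness}\label{sec:tightness}

We now show that \thmref{thm:average} and \thmref{thm:last} can be improved by at most logarithmic factors.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ for which the following holds. Let $\gamma\in(0,\frac1{16}]$, $\eta\geq C$, $m\geq C$ and $T\geq1$. For each of the two statements below, there is a distribution satisfying assumption \ref{assump:separable}, in dimension $\Ocal(m^2+1/\gamma^2)$, for which the statement holds with probability at least $3/4$ over the sample:
\begin{enumerate}
\item For all $0\leq t\leq T$,
\[
\err(\bw_t)~\geq~c\cdot\min\left\{1~,~\frac{1}{\gamma^2}\left(\frac1T+\frac1m+\frac{1}{\log(m)+m\theta/\eta}\right)\right\}~.
\]
\item For all $t$ such that $C(m+1/\gamma^2)\leq t\leq T$,
\[
\err(\bw_t)~\geq~c\cdot\min\left\{1~,~\frac{1+\eta/\theta}{\gamma^2m}\right\}~.
\]
\end{enumerate}
\end{theorem}

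Since $1/(\log(m)+m\theta/\eta)\geq\frac12\min\{1/\log(m),\eta/m\theta\}$, the first statement gives the lower bound in \eqref{eq:main}. It applies even to a stopping rule which can observe the test error. The second statement matches \thmref{thm:last} up to a factor of $\Ocal(\log^2(m))$, for constant $\delta$. In particular, when $\eta$ is much larger than $\gamma^2m$, the test error can stay above a constant until $\theta\approx\eta/\gamma^2m$, although the training error reaches zero after polynomially many iterations. We note that the theorem is about the worst case: The distribution depends on $\gamma,\eta,m,T$, and we make no attempt to obtain reasonable constants.

Let us first explain the idea. By \thmref{thm:margin} and \eqref{eq:cone}, a hard instance must drive the norm of the iterates to about $\eta/\gamma$, whereas one step has length at most $\eta$. Hence, most of the probability goes to a \emph{pump}: a group of points on which gradient descent oscillates for $\Omega(1/\gamma^2)$ steps, while drifting in a fixed direction. Through an intermediate \emph{driver}, this drift causes a group of \emph{victims} to be misclassified. Every victim has a private coordinate, so the victims in the sample gain some margin which the unseen ones lack.

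This alone is not enough, since large steps overshoot and may leave a positive margin on the unseen victims too. We therefore add two groups of \emph{pins}, which bring the two main coordinates shared by the victims back to nearly zero, one after the other. Each pin consists of subgroups with geometrically decreasing probabilities, so it reaches a high precision quickly and without overshooting. Finally, a rare \emph{clock} point switches the driver off, and remains misclassified until the pins are done. It plays a role similar to the minority group in the small-step lower bound of \citet{shamir2021gradient}.

\begin{proof}[Proof of \thmref{thm:lower}]
We give one distribution for each of the three terms in the first statement, and use the one whose term is largest. The second statement will follow from the first and third of these distributions.

\paragraph{The $1/m$ term.} This is the standard construction. Let $d=\lfloor1/\gamma^2\rfloor$ and $q=\min\{1/d,1/10m\}$. Give probability $q$ to each of $\be_1,\ldots,\be_{d-1}$, and the remaining probability to $\be_d$. The margin is $1/\sqrt{d}\geq\gamma$. By Markov's inequality, with probability at least $4/5$, at least half of $\be_1,\ldots,\be_{d-1}$ are missing from the sample. All the iterates are orthogonal to the missing points, so for every $t$,
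\begin{equation}\label{eq:basic}
\err(\bw_t)~\geq~\frac{(d-1)q}{2}~=~\Omega\left(\min\left\{1,\frac{1}{\gamma^2m}\right\}\right)~.
\end{equation}

\paragraph{Common setup for the other two terms.} Let $g:=4\gamma\leq1/4$. We use two \emph{fast} coordinates, four \emph{slow} coordinates, and $100m^2$ \emph{private} coordinates. The points are divided into groups. The points of a group all have the same slow part $g\bs$, where $\bs\in[-1,1]^4$ is called the \emph{direction} of the group. From now on, $\be_1,\ldots,\be_4$ denotes the standard basis of $\reals^4$. Define the \emph{total} of a group at time $t$ as
\[
\frac{g^2}{m}\sum_{s=0}^{t-1}~\sum_{i:\,\bx_i\text{ is in the group}}\phi(\bx_i^\top\bw_s)~,
\]
and let $\bz(t)=(z_1(t),\ldots,z_4(t))$ be $g/\eta$ times the slow part of $\bw_t$. By \eqref{eq:gd}, $\bz(t)$ is the sum of the directions of the groups, each multiplied by its total. We call $\bx^\top\bw_t/\eta$ the \emph{scaled margin} of $\bx$. The contribution of the slow coordinates to it is $\bs^\top\bz(t)$.

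Only the pump has nonzero fast coordinates. To define it, let $\nu$ be the measure on $\reals^2$ which has atoms of unit mass at
\[
\ba^+=\left(\tfrac{4}{15},-1\right)~,\qquad\ba^-=\left(\tfrac{4}{15},1\right)~,\qquad\ba^0=\left(\tfrac{16}{15},\tfrac65\right)~,
\]
as well as a mass of $\pi/3$ spread uniformly over the unit circle. Let $Z=3+\pi/3$ be its total mass. A pump point has direction $\be_4$, zero private coordinates, and fast part $\ba/4$, where $\ba$ is drawn from $\nu/Z$. We denote the total of the pump by $P(t)$. The following lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:pump}
There are universal constants $b_0,p_0\in(0,1)$ and $C_0$ for which the following holds. Suppose that $\eta,m\geq C_0$, and that the pump has probability at least $1-p_0$. Then with probability at least $0.9$ over the sample,
\[
\err(\bw_t)\geq\tfrac15\quad\text{for all }t\leq b_0/g^2~,\qquad\text{and}\qquad P(t)\geq\tfrac{b_0}{10}\quad\text{for all }t>b_0/g^2~.
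\]
\end{lemma}

Every direction used below has an inner product of at least $1$ with the vector $(3,1,2,1)$, whose norm is less than $4$. Hence the margin is at least $g/4=\gamma$. Moreover, the slow part of any point has norm at most $1/2$, and so does the rest of the point. Thus, assumption \ref{assump:separable} holds.

\paragraph{The $1/T$ term.} We use just two groups. The clock is a single point with direction $\be_3-\be_4$ and no other nonzero coordinates. Its probability is $q=c_1\min\{1,1/g^2T\}$, where $c_1=\min\{p_0,b_0/400\}$, and the pump gets the rest. With probability at least $0.8$, the conclusion of \lemref{lem:pump} holds, and the clock makes up at most a fraction $10q$ of the sample. Its total $Q(t)$ is then at most $10qg^2T\leq b_0/40$ for all $t\leq T$. Its scaled margin $2Q(t)-P(t)$ is therefore negative whenever $b_0/g^2<t\leq T$. Together with \lemref{lem:pump}, this gives $\err(\bw_t)\geq q$ for all $t\leq T$.

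\paragraph{The step size term.} Let $K$ be a sufficiently large universal integer. We may assume that $m\geq K^{52}$. We may also assume that $\eta/\theta\geq16K^{50}$. Otherwise, the third term in the first statement is $\Ocal(1/m)$, and the second statement follows from \eqref{eq:basic}. Define
\[
\zeta:=\max\left\{\frac{16\theta}{\eta},\frac Km\right\}\leq K^{-50}~,\qquad\alpha:=K^{-6}~,\qquad\epsilon:=K^{13}\zeta~,
\]
\[
N_0:=K^{26}\max\left\{\zeta m,\frac{1}{g^2}\right\}~,\qquad N:=\left\lceil\max\{N_0,K^{26}\log(m)\}\right\rceil~,\qquad v_1:=\frac{\alpha^2}{K^3N}~,\qquad v_2:=\frac{\alpha^2}{K^5N}~.
\]
For $j\in\{1,2\}$, let $v_{j,k}:=2^{-k}v_j$, and let $k_j$ be the smallest integer $k\geq0$ such that $v_{j,k}\leq\zeta$. We say that a group has \emph{speed} $v$ if its probability is $v/g^2$. Besides the pump, we use the following groups:
\begin{center}
\renewcommand{\arraystretch}{1.25}
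\begin{tabular}{l|l|l}
Group & Direction & Speed\\\hline
clock & $\be_3-\be_4$ & $\alpha/(KN)$\\
driver & $\be_3-\alpha(2\be_1+\be_2+\be_4)$ & $1/N$\\
victims & $\be_1-\be_2-\epsilon\be_3$ & $1/N_0$\\
subgroup $k$ of pin $j$, for $0\leq k\leq k_j$ & $\be_j+(4v_{j,k}/\alpha)\be_3$ & $v_{j,k}$
\end{tabular}
\end{center}
A victim has the value $1/2$ in one uniformly random private coordinate. All other fast and private coordinates of these groups are zero. Their overall probability is $\Ocal(K^{-26})\leq p_0$, and the pump gets the rest. The analysis of the dynamics is summarized in the next lemma, which is also proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:dynamics}
For the distribution above, with probability at least $3/4$ over the sample, the conclusion of \lemref{lem:pump} holds, and so do the following statements for all $t\leq T$:
\begin{enumerate}
\item If $b_0/g^2<t\leq K^6N$, then $\bw_t$ has a negative margin on the clock.
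\item If $t\geq K^6N$, then $\bw_t$ has a negative margin on every victim which is not in the sample.
\end{enumerate}
\end{lemma}

The clock has probability $K^{-7}/g^2N$, and the victims outside the sample have probability at least $1/2g^2N_0$. Hence $\err(\bw_t)\geq K^{-7}/g^2N$ for all $t\leq T$, and $\err(\bw_t)\geq1/2g^2N_0$ for $K^6N\leq t\leq T$. Since $K$ is a universal constant,
\[
N_0=\Ocal\left(\frac{1}{\gamma^2}+\frac{m\theta}{\eta}\right)\qquad\text{and}\qquad N=\Ocal\left(\frac{1}{\gamma^2}+\log(m)+\frac{m\theta}{\eta}\right)=\Ocal\left(m+\frac{1}{\gamma^2}\right)~.
\]
This gives the third term in the first statement, as well as the second statement.
\end{proof}

\appendix

\section{The Logistic Risk}\label{app:logistic}

\citet{wu2025large} measure performance by the logistic risk $L(\bw):=\E_{\bx\sim\Dcal}[\ell(\bx^\top\bw)]$. Since one mistake can cost as much as $\norm{\bw}$, it may seem that a second factor of $\eta$ is unavoidable for this measure. In fact, mistakes of a large magnitude are correspondingly rare, and the dependence remains linear:

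\begin{theorem}\label{thm:logistic}
On the event of \thmref{thm:margin}, every $\bw$ in the span of the sample satisfies, for $A:=2+\norm{\bw}_S$,
\[
L(\bw)~\leq~\Ocal\left(\hat{L}(\bw)+\frac{A\left(\log(A)\log(m)+\log(1/\delta)\right)}{m}\right)~.
\]
\end{theorem}
\begin{proof}
Since $\ell(z)=\int_z^\infty\phi(b)db$ and $|\bx^\top\bw|\leq A$, we have $L(\bw)=\int_{-A}^\infty\phi(b)\Pr_{\bx}(\bx^\top\bw\leq b)db$. We apply \thmref{thm:margin} with $\rho=1$ when $b\geq-2$, and with $\rho=|b|/2$ when $b<-2$. Up to the factor of $8$, the empirical terms contribute at most
\[
\int_{-\infty}^\infty e\,\phi(b+1)\Pr_i(\bx_i^\top\bw\leq b+1)\,db+\int_{-\infty}^0\Pr_i(\bx_i^\top\bw\leq b/2)\,db~\leq~(e+2)\hat{L}(\bw)~,
\]
where we used $\max\{0,-z\}\leq\ell(z)$. For the other terms, the range $b\geq-2$ contributes $\Ocal((A\log(m)+\log(1/\delta))/m)$, since $\int_{-2}^\infty\phi(b)db=\Ocal(1)$. The range $b<-2$ contributes order of
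\[
\frac1m\int_2^A\left(\frac{A}{r}\log(m)+\log(1/\delta)\right)dr~\leq~\frac{A\left(\log(A)\log(m)+\log(1/\delta)\right)}{m}~.\qedhere
\]
\end{proof}

Combining this with \lemref{lem:norm}, we get that under the conditions of \thmref{thm:last}, $L(\bw_T)\leq\tilde{\Ocal}(\eta/\gamma^2m)$, up to factors polylogarithmic in $T$ and $1/\delta$. Since $L(\bw)\geq\log(2)\cdot\err(\bw)$, \thmref{thm:lower} shows that this is tight up to such factors whenever $C\leq\eta\leq\gamma^2m$ and $\gamma\leq1/16$.

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of \lemref{lem:pump}}

Let $\hat{\nu}$ be the measure which places a mass of $Z/m$ at $\ba$ for each pump point in the sample with fast part $\ba/4$. Let $\by_t$ be $4Z/\eta$ times the fast part of $\bw_t$. The scaled margin of a pump point is $\ba^\top\by_t/16Z+z_4(t)$, so by \eqref{eq:gd},
\begin{equation}\label{eq:fast}
\by_{t+1}~=~\by_t+\int\ba\cdot\phi\left(\eta\left(\frac{\ba^\top\by_t}{16Z}+z_4(t)\right)\right)d\hat{\nu}(\ba)~.
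\end{equation}
We will view this as a perturbation of the map
\[
F(\by):=\by+\int\ba\cdot\mathbf{1}\{\ba^\top\by<0\}\,d\nu(\ba)~,
\]
which involves none of the problem parameters.

\paragraph{The map $F$ has an attracting cycle.} Let $\by^{\pm}:=(\frac45,\pm\frac35)$. The atom $\ba^+$ has a negative inner product with $\by^+$, and the other two atoms have a positive one. The same holds for $\ba^-$ and $\by^-$. The uniform part of $\nu$ contributes $-\by/3\norm{\by}$ to the integral. Hence, in a neighborhood of $\by^{\pm}$,
\[
F(\by)~=~\by+\ba^{\pm}-\frac{\by}{3\norm{\by}}~.
\]
In particular, $F(\by^+)=\by^-$ and $F(\by^-)=\by^+$. The Jacobian of $F$ at $\by^\pm$ is symmetric, with eigenvalue $1$ along $\by^{\pm}$ and eigenvalue $2/3$ in the orthogonal direction. Since $\by^+$ and $\by^-$ are not parallel, the product of the two Jacobians has norm less than $1$. Thus, $F\circ F$ maps any sufficiently small closed disc $U^+$ around $\by^+$ into its interior.

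Let $U^-$ be the closed $\beta$-neighborhood of $F(U^+)$. Choosing first $U^+$ and then $\beta>0$ small enough, we get the following properties:
\begin{itemize}
\item Any point within distance $\beta$ of $F(U^{\pm})$ lies in $U^{\mp}$. In particular, any point within distance $\beta$ of $\by^+$ lies in $U^+$.
\item The compact sets $U^{\pm}$ do not contain the origin, and the inner product of each atom with a point of $U^{\pm}$ has the same nonzero sign as its inner product with $\by^{\pm}$.
\end{itemize}

\paragraph{The perturbation is small.} Consider the finite measures on the disc of radius $2$, with the (metrizable) topology of weak convergence. We claim that there are $b_0\in(0,1)$, $C_0$, and a neighborhood $\mathcal{N}$ of $\nu$ with the following property: If $\eta\geq C_0$, $\hat{\nu}\in\mathcal{N}$, $|z_4(t)|\leq b_0$ and $\by_t\in U^+\cup U^-$, then the right-hand side of \eqref{eq:fast} is within distance $\beta$ of $F(\by_t)$.

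If not, there are sequences $\eta_n\to\infty$, $\nu_n\to\nu$, $b_n\to0$ and $\by^{(n)}\to\by\in U^+\cup U^-$, along which the distance exceeds $\beta$. The corresponding integrands in \eqref{eq:fast} are uniformly bounded. They converge to $\ba\cdot\mathbf{1}\{\ba^\top\by<0\}$, uniformly outside any neighborhood of the line $\{\ba:\ba^\top\by=0\}$, and this line has $\nu$-measure zero. Hence the integrals converge to $F(\by)-\by$. Since $F$ is continuous on $U^+\cup U^-$, this is a contradiction.

By decreasing $b_0$, we can also ensure that $(\ba^{\pm})^\top\by/16Z+b_0<0$ for all $\by\in U^{\pm}$. Next, $\by_1=\frac12\int\ba\,d\hat{\nu}(\ba)$, whereas $\frac12\int\ba\,d\nu(\ba)=\frac12(\ba^++\ba^-+\ba^0)=\by^+$. So by shrinking $\mathcal{N}$, we can ensure that $\by_1\in U^+$. Finally, note that $1/Z>0.24$. By the law of large numbers, if $p_0$ is small enough and $C_0$ is large enough, then with probability at least $0.9$ we have $\hat{\nu}\in\mathcal{N}$, and each atom makes up at least $1/5$ of the sample. For small $p_0$, each atom also has probability at least $1/5$ under $\Dcal$.

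\paragraph{Conclusion.} The slow coordinates of all points are at most $g$ in absolute value, so $|z_4(t)|\leq g^2t$. By induction, on the event above, $\by_t$ alternates between $U^+$ and $U^-$ for $1\leq t\leq b_0/g^2$. Thus, at every time $0\leq t\leq b_0/g^2$, the pump point corresponding to $\ba^+$ or to $\ba^-$ has a nonpositive margin (at $t=0$, both do). At each such time, $\err(\bw_t)\geq1/5$ and $P(t+1)-P(t)\geq g^2/10$. There are at least $b_0/g^2$ such times, and the lemma follows.

\subsection{Proof of \lemref{lem:dynamics}}

In this proof, the constants hidden by $\Ocal(\cdot)$ and $\Omega(\cdot)$ do not depend on $K$, and $K$ is taken to be large compared to them. All times are at most $T$. We omit the time argument when it is clear from the context.

\paragraph{The sample.} A group of speed $v$ appears $mv/g^2$ times in expectation. Every speed in the table is at least $\min\{v_2,\zeta/2\}$. We have $m\zeta\geq K$, and
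\[
\frac{mv_2}{g^2}~=~\frac{m}{K^{17}g^2N}~\geq~\frac{1}{2K^{43}}\min\left\{\frac1\zeta,\frac{m}{\log(m)}\right\}~\geq~K~.
\]
Hence all the expected counts are at least $K/2$. By Chebyshev's inequality, a count with mean $n$ falls outside $[n/2,2n]$ with probability at most $4/n$. Within each pin, the means form a geometric sequence. Therefore, with probability $1-\Ocal(1/K)$, the count of every group in the table is within a factor of $2$ of its mean. With probability at least $0.99$, the victims in the sample use distinct private coordinates. We assume that these two events occur, as well as that of \lemref{lem:pump}. Together they have probability at least $3/4$, and the rest of the proof is deterministic.

\paragraph{Basic facts.} Call a group in the table \emph{active} at time $t$ if the scaled margin of its sample points is less than $\zeta$. By symmetry, the victims in the sample all have the same margin, so this is well defined. An increment to the total of an inactive group is called a \emph{leak}. We will use the following facts repeatedly:
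\begin{itemize}
\item[(F1)] The totals are nondecreasing. By \lemref{lem:norm} and since $\theta\leq\eta$, their sum is always at most $\frac{g^2}{\eta}\cdot\frac{\eta+4\theta}{\gamma^2}\leq B:=80$.
\item[(F2)] In one step, the total of a group of speed $v$ increases by at most $2v$. If its margin is nonpositive, the increase is at least $v/4$.
\item[(F3)] The sum of all leaks, over all groups and all steps, is at most $g^2Te^{-\eta\zeta}\leq16\gamma^2Te^{-\theta}\leq16/\eta\leq\zeta$.
\end{itemize}

Denote the totals of the clock, the driver and the victims by $Q$, $M$ and $V$, and let $R_j$ be the sum of the totals of the subgroups of pin $j$. Then
\begin{equation}\label{eq:z}
\begin{aligned}
z_1&=-2\alpha M+V+R_1~,&\qquad z_2&=-\alpha M-V+R_2~,\\
z_3&=Q+M+X~,&\qquad z_4&=P-Q-\alpha M~,
\end{aligned}
\end{equation}
where $X$ is the contribution of the victims and the pins to $z_3$. By (F1), $|z_3|\leq B$ and $|X|\leq B\max\{\epsilon,4v_1/\alpha\}$. Note that $|X|$, $\epsilon$, $\zeta$ and all the speeds in the table are $\Ocal(K^{-26})$, which is much smaller than $\alpha^2/K=K^{-13}$.

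If the sample contains $n$ victims, then the private coordinate of each one of them has weight $\eta V/2g^2n$. The other private coordinates have weight zero. Thus, the scaled margin of a victim is
\begin{equation}\label{eq:victim}
z_1-z_2-\epsilon z_3+\kappa V\quad\text{in the sample,}\qquad z_1-z_2-\epsilon z_3\quad\text{outside the sample,}
\end{equation}
where $\kappa:=1/4g^2n\geq N_0/8m\geq K^{26}\zeta/8$.

\paragraph{Step 1: The clock.} By \eqref{eq:z}, the scaled margin of the driver is
\begin{equation}\label{eq:driver}
(1+\alpha)Q+(1+6\alpha^2)M-\alpha(P+V+2R_1+R_2)+X~.
\end{equation}
By (F1), this is at least $Q+M-2\alpha B-|X|$. So the driver is inactive whenever $Q+M\geq3\alpha B$. By (F2) and (F3), it follows that $M=\Ocal(\alpha)$ at all times.

The scaled margin of the clock is $2Q+(1+\alpha)M+X-P$. For $t\leq K^6N$, (F2) gives $Q\leq2\alpha K^5=2/K$. For $t>b_0/g^2$, \lemref{lem:pump} gives $P\geq b_0/10$. Hence this margin is negative when both conditions hold, which proves the first item of the lemma.

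For the second item, we may assume that $T\geq K^6N$. Let
\[
t_2:=K^2N~,\qquad t_3:=K^4N~,\qquad t_4:=K^6N~.
\]
Since $N>b_0/g^2$, the clock has a negative margin throughout $[N,t_2]$. By (F2), $Q(t_2)\geq(K^2-1)\alpha/4K\geq3\alpha B$. Therefore,
\begin{equation}\label{eq:off}
\text{for all }t\geq t_2\text{, the driver is inactive, and }\alpha\leq z_3\leq B~.
\end{equation}

\paragraph{Step 2: The victims in the sample are memorized.} By (F2), whenever the driver or the victims in the sample have a nonpositive margin, $M+V$ increases by at least $1/4N$. By (F1), this happens at most $4BN$ times. Hence there is a time $t_1\in[N,(4B+2)N]$, and in particular $t_1\leq t_2$, at which both margins are positive.

At time $t_1$, we have $Q=\Ocal(\alpha/K)$ and $P\geq b_0/10$. The positivity of \eqref{eq:driver} thus gives $M=\Omega(\alpha)$. By \eqref{eq:z} and \eqref{eq:victim}, the scaled margin of the victims in the sample equals
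\begin{equation}\label{eq:victim2}
(2+\kappa)V+R_1-R_2-\alpha M-\epsilon z_3~.
\end{equation}
Since it is positive at time $t_1$, and $R_1(t_1)=\Ocal(\alpha^2/K^3)$, we get $(2+\kappa)V=\Omega(\alpha^2)$. Also, $\kappa/(2+\kappa)=\Omega(K^{26}\zeta)$, because $\kappa\geq K^{26}\zeta/8$ and $K^{26}\zeta\leq1$. As the totals are nondecreasing, we conclude that
\begin{equation}\label{eq:bonus}
\text{for all }t\geq t_1,\qquad M=\Omega(\alpha)\qquad\text{and}\qquad\kappa V=\Omega(K^{14}\zeta)=\Omega(K\epsilon)~.
\end{equation}

\paragraph{Step 3: The victims up to time $t_3$.} For $t\leq t_3$, (F2) gives $R_2\leq4v_2t_3=\Ocal(\alpha^2/K)$. By \eqref{eq:victim2}, if the victims are active at such a time, then
\begin{equation}\label{eq:active}
2V+R_1~\leq~\alpha M+\Ocal(\alpha^2/K)~.
\end{equation}
This has two consequences. First, for any $1\leq t\leq t_3$, consider the last time before $t$ at which the victims were active (they are active at time $0$). By \eqref{eq:active}, (F2) and (F3), we get $V(t)\leq\frac12\alpha M(t)+\Ocal(\alpha^2/K)$. We also have $R_1(t_2)\leq4v_1t_2=\Ocal(\alpha^2/K)$. Substituting into \eqref{eq:z}, and using $M=\Theta(\alpha)$,
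\begin{equation}\label{eq:start}
z_1(t_2)<0~,\qquad z_2(t_2)<0~,\qquad z_1(t_2)\geq-\Ocal(\alpha^2)~,\qquad z_2(t_3)\geq-\Ocal(\alpha^2)~.
\end{equation}
Second, \eqref{eq:active} implies that $z_1\leq-\alpha M+\Ocal(\alpha^2/K)$, which is $-\Omega(\alpha^2)$ for $t\geq t_2$. A single step changes $z_1$ by only $\Ocal(K^{-26})$. Therefore,
\begin{equation}\label{eq:safe}
\text{if the victims are active at a time }t\in[t_2,t_3]\text{, then }z_1(t+1)<0~.
\end{equation}

\paragraph{Step 4: The pins.} We show that a pin does not overshoot, and that it converges quickly. More precisely, the following holds for $j\in\{1,2\}$:
\begin{itemize}
\item[(P1)] At any time $t\geq t_2$, the active subgroups of pin $j$ increase $z_j$ by at most $\max\{0,\zeta-z_j(t)\}$.
\item[(P2)] Suppose that $t'\geq t_2$ and $z_j(t')\geq-\Ocal(\alpha^2)$. Suppose also that from time $t'$ on, all groups whose direction has a negative $j$-th entry are inactive. Then $z_j(t)\geq-\Ocal(K^6\zeta)$ for all $t\geq t'+\Ocal(\alpha^2/v_j)$.
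\end{itemize}

The scaled margin of subgroup $k$ is $z_j+4v_{j,k}z_3/\alpha$. By \eqref{eq:off}, this subgroup can only be active if $4v_{j,k}<\zeta-z_j$. The speeds form a geometric sequence, so the speeds of the active subgroups, if there are any, sum to at most $(\zeta-z_j)/2$. Now (P1) follows from (F2).

To prove (P2), let $H:=4B/\alpha$. If $z_j\leq-Hv_{j,k}$, then subgroup $k$ has a nonpositive margin, and it adds at least $v_{j,k}/4$ to $z_j$. By (F3), the negative contributions to $z_j$ from time $t'$ on sum to at most $\zeta$ in absolute value. Hence the number of times $t\geq t'$ with $z_j\leq-Hv_{j,0}$ is $\Ocal(\alpha^2/v_j)$. For $1\leq k\leq k_j$, consider the times $t\geq t'$ at which $z_j\in(-2Hv_{j,k},-Hv_{j,k}]$. Between the first and the last of them, $z_j$ increases by at most $Hv_{j,k}$. Their number is therefore at most $1+4(Hv_{j,k}+\zeta)/v_{j,k}$, which is $\Ocal(H)$ since $\zeta<2v_{j,k}$. Moreover, $k_j=\Ocal(\log(m))$, so $Hk_j=\Ocal(N)=\Ocal(\alpha^2/v_j)$. Thus, within $\Ocal(\alpha^2/v_j)$ steps after $t'$, we reach a time at which $z_j>-Hv_{j,k_j}\geq-H\zeta$. From then on, $z_j\geq-(H+1)\zeta=-\Ocal(K^6\zeta)$.

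\paragraph{Step 5: The shared signal is canceled.} Only the driver decreases $z_1$. By \eqref{eq:off} and \eqref{eq:start}, we can apply (P2) with $j=1$ and $t'=t_2$. Since $\alpha^2/v_1=K^3N$, we get
\[
z_1(t)\geq-\Ocal(K^6\zeta)\qquad\text{for all }t\geq t_3~.
\]
Only pin $2$ increases $z_2$. By (P1), for $t\geq t_2$, $z_2(t+1)$ is at most $\max\{z_2(t),\zeta\}$ plus the leaks of that step. Since $z_2(t_2)<0$, (F3) gives
\[
z_2(t)\leq2\zeta\qquad\text{for all }t\geq t_2~.
\]
Plugging these two bounds and \eqref{eq:bonus} into \eqref{eq:victim}, we see that for $t\geq t_3$, the scaled margin of the victims in the sample is at least $\Omega(K\epsilon)-B\epsilon-\Ocal(K^6\zeta)\geq\zeta$. In other words, the victims are inactive from time $t_3$ on.

We can now bound $z_1$ from above. Consider a step at a time $t\geq t_2$. If the victims are active, then $t<t_3$, and $z_1(t+1)<0$ by \eqref{eq:safe}. Otherwise, by (P1), $z_1(t+1)$ is at most $\max\{z_1(t),\zeta\}$ plus the leaks of that step. Since $z_1(t_2)<0$, it follows that
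\[
z_1(t)\leq2\zeta\qquad\text{for all }t\geq t_2~.
\]
Finally, only the driver and the victims decrease $z_2$, and both are inactive from time $t_3$ on. By \eqref{eq:start}, we can apply (P2) with $j=2$ and $t'=t_3$. Since $\alpha^2/v_2=K^5N$, we get
\[
z_2(t)\geq-\Ocal(K^6\zeta)\qquad\text{for all }t\geq t_4~.
\]
By \eqref{eq:victim} and \eqref{eq:off}, for all $t\geq t_4$, the scaled margin of any victim outside the sample is
\[
z_1-z_2-\epsilon z_3~\leq~\Ocal(K^6\zeta)-\epsilon\alpha~=~\Ocal(K^6\zeta)-K^7\zeta~<~0~.
\]
This proves the second item of the lemma.

\end{document}
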